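# On the existence of efficient projection–pursuit estimators under the common principal components model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projection–pursuit estimator of common principal components finds the axes one at a time, by maximizing a weighted sum over the groups of a univariate index. We ask whether some index makes this estimator as efficient as maximum likelihood, for two or more centered normal samples of fixed dimension. If the index is monotone under dilations, as every increasing function of a scale estimator is, efficiency is confined to a Lebesgue null set of eigenvalues. The same holds under the regularity conditions of the existing asymptotic theory. Nevertheless, efficient indices exist. A single index, which for each sample size is a polynomial in the sample moments, is efficient in every identifiable normal model, up to the order and signs of the axes. Moreover, a continuous index can be made efficient wherever it is regular by a uniform change of size $\omega_n/n$, for any $\omega_n\to\infty$, while a change of size $o(1/n)$ fails almost everywhere. The positive results are existence theorems, proved with a Venetian blind construction, and do not provide a practical algorithm.

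*Some key words:* Asymptotic efficiency; Common principal components; Prescribed projections; Projection index.

## 1 Introduction

Several populations follow the common principal components (CPC) model of Flury (1984) when one orthogonal matrix diagonalizes all their covariance matrices:
$$\Sigma_i=\beta\Lambda_i\beta^{\mathrm T},\qquad \Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ip}),\qquad 1\le i\le k. \tag{1.1}$$
Let $X_i$ be the $n_i\times p$ data matrix of the $i$-th sample, $N=\sum_i n_i$ and $\tau_{iN}=n_i/N$.

The use of projection pursuit for principal components goes back to Li and Chen (1985). For several samples, Boente and Orellana (2001) and Boente, Pires and Rodrigues (2006) maximize $\sum_i\tau_{iN}f(s^2(X_ia))$ over successively orthogonal unit vectors $a$. Here $s$ is a scale estimator and $f$ is an increasing score. Trendafilov (2010) studies the stepwise procedure based on the log-variance. Boente, Molina and Sued (2010) replace $f(s^2)$ by a general projection index and obtain Bahadur expansions, extending Cui, He and Ng (2003).

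Boente, Molina and Sued motivate the method by describing maximum likelihood as projection pursuit with the log-variance as index. This is exact for $k=1$. For $k\ge2$ it is not, and the obstacle appears to be structural. The likelihood weights the sample covariance between axes $m$ and $\ell$ in group $i$ by $1/\lambda_{i\ell}-1/\lambda_{im}$. Projection pursuit weights it by $f'(\lambda_{im})$, and the projection on $\beta_m$ carries no information about $\lambda_{i\ell}$. Since their framework admits arbitrary indices, it raises a question: *is there any index for which the description is true, at least asymptotically?*

The closest result that we know is that of Boente, Pires and Rodrigues (2006): for a given scale and proportional scatter matrices, the logarithm is the best score. The estimators known to be efficient throughout (1.1), such as those of Flury (1986) and Hallin, Paindaveine and Verdebout (2014), are not of projection–pursuit type.

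We answer the question for centered normal samples with $p$ and $k$ fixed. Monotone indices and regular indices are almost nowhere efficient. However, one polynomial index is efficient in all identifiable models, up to the order and signs of the axes. We also show that $1/n$ is the critical size of the perturbation needed to make a regular index efficient.

The obstacle can be avoided for a geometric reason. As $a$ ranges over the unit sphere, $X_ia$ describes an ellipsoid in $\mathbb R^{n_i}$. The missing information is contained in the angle between $X_ia$ and the tangent space of this ellipsoid. An index is evaluated only at points, but its *maximum* over a small piece of the ellipsoid can depend on the tangent space. Indeed, some sets are hit from certain directions and almost always missed from the others. This is the Venetian blind phenomenon behind the theorems of Davies (1952) and Falconer (1986). Nonlinear planar versions are due to Chang, McDonald and Taylor (2023) and Chang *et al.* (2026). We prove the version that we need. The further difficulties are that $k$ independent samples must hit such sets at the same $a$, and that one index must serve at every step of the pursuit.

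Section 2 contains the definitions and Section 3 the results. All proofs are in the Appendix.

## 2 Projection indices: Notation and Assumptions

Let $\mathcal S_p$ be the unit sphere of $\mathbb R^p$, with $p\geq2$. Let $\Gamma_n$ be the group acting on $\mathbb R^n$ generated by the coordinate permutations and $y\mapsto-y$. An *index* is a sequence $\varsigma=(\varsigma_n)$ of continuous, $\Gamma_n$-invariant functions $\varsigma_n:\mathbb R^n\to\mathbb R$. Put
$$\rho_N(a)=\sum_{i=1}^k\tau_{iN}\,\varsigma_{n_i}(X_ia).$$
An orthogonal matrix $\widehat\beta=(\widehat\beta_1,\dots,\widehat\beta_p)$ is a *solution* if, for every $m$,
$$\rho_N(\widehat\beta_m)=\max_{a\in\widehat E_m\cap\mathcal S_p}\rho_N(a),\qquad \widehat E_m=\{\widehat\beta_1,\dots,\widehat\beta_{m-1}\}^\perp .$$

In the asymptotic statements, $k\ge2$, the samples are independent, and the rows of $X_i$ are independent $N_p(0,\Sigma_i)$ vectors satisfying (1.1). We write $\lambda=(\lambda_{i\ell})\in(0,\infty)^{kp}$. The sample sizes follow a fixed sequence with $\sqrt N(\tau_{iN}-\tau_i)\to0$ and $\tau_i>0$.

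Let $S_i=X_i^{\mathrm T}X_i/n_i$. For $\ell\ne m$ define
$$I_{\ell m}=\sum_{i=1}^k\tau_i\frac{(\lambda_{im}-\lambda_{i\ell})^2}{\lambda_{im}\lambda_{i\ell}},\qquad 
\Delta_{\ell m}=\frac{1}{I_{\ell m}}\sum_{i=1}^k\tau_i\Big(\frac1{\lambda_{i\ell}}-\frac1{\lambda_{im}}\Big)\sqrt N\,\beta_\ell^{\mathrm T}S_i\beta_m ,$$
and set $\Delta_{mm}=0$. We call $\lambda$ *identifiable* if all the $I_{\ell m}$ are positive. The matrix $\Delta$ is antisymmetric. Its entry $\Delta_{\ell m}$ is the score for a rotation in the plane of $\beta_\ell$ and $\beta_m$, divided by the information. Its limiting variance $1/I_{\ell m}$ is that of maximum likelihood (Flury, 1986).

An index is *efficient* at an identifiable $\lambda$ if
$$\sup_{\widehat\beta}\ \min_\Pi\ \big\|\sqrt N(\beta^{\mathrm T}\widehat\beta\,\Pi-I_p)-\Delta\big\|\xrightarrow{p}0, \tag{2.1}$$
where $\widehat\beta$ ranges over the solutions and $\Pi$ over the signed permutation matrices. We require this of all solutions, since otherwise a constant index would qualify. By orthogonal equivariance, (2.1) does not depend on $\beta$.

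An index is *monotone* if the maps $t\mapsto\varsigma_n(ty)$, $t>0$, are all nondecreasing or all nonincreasing. It is *regular* at $\lambda$ if the following conditions hold, where a dot denotes the gradient.

**R1.** Almost surely, $\rho_N$ is differentiable at every point of $\mathcal S_p$. There is a nonrandom function $\rho$, twice continuously differentiable near $\mathcal S_p$, such that $\sup_{\mathcal S_p}|\rho_N-\rho|\xrightarrow{p}0$. On $\mathcal S_p$, the process $\sqrt N(\dot\rho_N-\dot\rho)$ is uniformly bounded in probability and asymptotically equicontinuous.

**R2.** The axes can be numbered so that, for each $m<p$, the restriction of $\rho$ to the unit sphere of $\operatorname{span}(\beta_m,\dots,\beta_p)$ is maximal only at $\pm\beta_m$, and has a negative definite Hessian there.

**Remark 2.1.** Maximizing or minimizing $f(s^2)$ gives a monotone index for every continuous scale equivariant $s$ and continuous increasing $f$, even if they depend on $n$. For a Fisher-consistent index, **R1** and **R2** follow from the hypotheses of Theorem 3.2 in Boente, Molina and Sued (2010), imposed on all the axes.

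## 3 Main results

### 3.1 Monotone and regular indices

**Theorem 3.1.** *Assume the normal model of Section 2, with $k\ge2$.*

*(a) If $\varsigma$ is monotone, the set of $\lambda$ at which it is efficient has Lebesgue measure zero.*

*(b) If two indices satisfy $\sup_y|\varsigma_n(y)-\varsigma^0_n(y)|=o(1/n)$, the set of $\lambda$ at which $\varsigma^0$ is regular and $\varsigma$ is efficient has Lebesgue measure zero.*

Part (a) assumes neither an expansion nor a limit for the index. Its proof needs only that $\varsigma_n$ is Borel and that $\rho_N$ is almost surely continuous away from the origin, so it also covers $f=\log$. The null set need not be empty. For proportional covariance matrices with simple eigenvalues, the weights $1/\lambda_{im}$ of the log-variance are proportional to the efficient ones.

### 3.2 Efficient indices under the CPC model

A *tangential criterion* is a sequence of functions $\Phi_n(y,T)$, defined for nonzero subspaces $T\subset\mathbb R^n$ and $y\notin T$. We require that $\Phi_n$ be continuous for each value of $\dim T$, that $\Phi_n(\gamma y,\gamma T)=\Phi_n(y,T)$ for $\gamma\in\Gamma_n$, and that $0\le\Phi_n\le H_n$ for some $H_n>0$. Given also an index $\varsigma^0$, define, for a subspace $E\subset\mathbb R^p$ with $\dim E\geq 2$ and a unit vector $a\in E$,
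$$G(a,E)=\sum_{i=1}^k\tau_{iN}\Big\{\varsigma^0_{n_i}(X_ia)+\Phi_{n_i}\big(X_ia,\;X_i(E\cap a^\perp)\big)\Big\}.$$
The basic example is $R^2(y,T)=\|P_Ty\|^2/\|y\|^2$, where $P_T$ is the orthogonal projection on $T$. It gives the squared multiple correlation between $X_ia$ and the other directions of $E$, which is not a function of the projected sample.

A *design* is a list $\mathbf d=(p;n_1,\dots,n_k)$ with $\min_in_i\ge2p-1$ and $N\le(\min_in_i)^2$. Each integer $n$ occurs as a sample size in only finitely many designs. The next theorem shows that projection pursuit can imitate every tangential criterion, in finite samples and without normality.

**Theorem 3.2.** *Let $\varsigma^0$ be an index, $\Phi$ a tangential criterion and $\mathcal D$ a set of designs. For each $\mathbf d\in\mathcal D$, let $\mu_{\mathbf d}$ be an absolutely continuous law for $(X_1,\dots,X_k)$ and let $\varepsilon_{\mathbf d}>0$. There is an index $\varsigma$ such that, for every $\mathbf d\in\mathcal D$, with $\mu_{\mathbf d}$-probability at least $1-\varepsilon_{\mathbf d}$, all its solutions satisfy*
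$$G(\widehat\beta_m,\widehat E_m)>\max_{a\in\widehat E_m\cap\mathcal S_p}G(a,\widehat E_m)-\varepsilon_{\mathbf d},\qquad 1\le m<p. \tag{3.1}$$
*The index can be chosen to have either one of the following properties:*

*(i) $0\le\varsigma_n-\varsigma_n^0\le5p_nH_n$, where $p_n$ is the largest dimension of a design of $\mathcal D$ in which $n$ occurs, and $p_n=0$ if there is none;*

*(ii) every $\varsigma_n$ is a polynomial.*

When $p=2$, the profile log-likelihood of the first axis is $\frac12\sum_in_i\log\{1-R^2(X_ia,X_ia^\perp)\}$, up to a constant. Take $\varsigma^0=0$ and $\Phi=\{H+\log(1-R^2)\}_+$ with $H$ large. For a given design and law, Theorem 3.2 then yields an index whose solutions maximize the likelihood to any prescribed accuracy, with probability as close to one as desired. In general dimension we obtain asymptotic efficiency.

**Theorem 3.3.** *Assume the normal model of Section 2.*

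*(a) There is an index $\varsigma$, with each $\varsigma_n$ a polynomial in the sample moments, which is efficient for all $p$, all $k$, all $(\tau_i)$ and every identifiable $\lambda$.*

*(b) Fix $p$, an index $\varsigma^0$ and positive numbers $\omega_n\to\infty$. There is an index $\varsigma$ with $0\le\varsigma_n-\varsigma_n^0\le\omega_n/n$ which is efficient at every $\lambda$ at which $\varsigma^0$ is regular. It extracts the axes in the order given by **R2**.*

By Theorem 3.1(b), the bound $\omega_n/n$ cannot be replaced by $o(1/n)$ if $\varsigma^0$ is regular on a set of positive measure.

**Remark 3.1.** Take a robust $\varsigma^0$ and $\omega_n=o(\sqrt n)$. Then $\varsigma$ inherits from $\varsigma^0$ the uniform expansion **S1** of Boente, Molina and Sued (2010), under any distribution. Wherever their consistency theorem applies, including contaminated models, the two indices give the same limiting directions. So the influence function of an index does not determine the asymptotic variance of its maximizer, and their assumption **S3** on the gradient cannot simply be dropped.

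**Remark 3.2.** Our indices can be regarded as functionals of a univariate distribution, by assigning to an empirical distribution the value of $\varsigma$ at the smallest sample that generates it. If $y\in\mathbb R^n$ is not such a sample, it has at most $n/2$ distinct entries. For $n\ge2p-1$, almost surely no nonzero $X_ia$ is of this kind.

## A Appendix

In Sections A.1 and A.3 we take $\beta=I_p$, with columns $e_1,\dots,e_p$.

### A.1 Proof of Theorem 3.1

Call $\lambda$ *generic* if no two of the vectors $(\lambda_{1\ell},\dots,\lambda_{k\ell})$, $1\le \ell\le p$, are proportional. Since $k\ge2$, almost every $\lambda$ is generic.

For $c>0$ let $D_c=\operatorname{diag}(1,c,\dots,c)$. The data $X_iD_c$ follow the model with eigenvalues $\lambda^c$, obtained by multiplying $\lambda_{i\ell}$ by $c^2$ for $\ell\ge2$. In logarithmic coordinates the curves $c\mapsto\lambda^c$ are parallel lines. By Fubini's theorem, a measurable set that meets each curve at most once is null.

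Write $a=(a_1,a_{-1})$ and $t(a)=\sqrt N\,a_{-1}/a_1$. Let $U_c$ be $c$ times the vector $(\Delta_{\ell1})_{\ell\ge2}$ computed from the data $X_iD_c$ and the eigenvalues $\lambda^c$.

**Lemma A.1.** *If $\lambda$ is generic and $c\ne1$, then $(U_1,U_c)$ has a nonsingular normal limit under $\lambda$.*

*Proof.* The variables $\sqrt N(S_i)_{\ell1}$, for $1\le i\le k$ and $\ell\ge2$, converge to independent nondegenerate normal variables. The $\ell$-th entry of $U_c$ is a positive multiple of
$$\sum_i\tau_i\big(c^{-2}\lambda_{i\ell}^{-1}-\lambda_{i1}^{-1}\big)\sqrt N(S_i)_{\ell1}.$$
By genericity, the coefficient vectors for $1$ and for $c$ are linearly independent. $\square$

*Proof of (a).* Let $\mathcal E_j$ be the set of generic $\lambda$ at which $\varsigma$ is efficient and
$$\limsup_N P(\text{some maximizer of }\rho_N\text{ on }\mathcal S_p\text{ is within }1/2\text{ of }e_j)>0 .$$
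These sets are Borel and cover the generic points of efficiency. By symmetry it suffices to treat $\mathcal E_1$. Suppose that it contains two points of one curve. Write them as $\lambda$ and $\lambda^c$, with $c<1$ if the index is nondecreasing and $c>1$ if it is nonincreasing. Probabilities are computed under $\lambda$.

Fix $t_0\in\mathbb R^{p-1}$ and $r>0$, and put
$$g(a)=\|a_{-1}-a_1t_0/\sqrt N\|^2-r^2a_1^2/N .$$
The cone $\mathcal C=\{a\ne0:g(a)\le0\}$ consists of the vectors with $\|t(a)-t_0\|\le r$. Define the symmetric matrix $\Omega$ by $a^{\mathrm T}\Omega a=\|a\|^2+(c^{-2}-1)g(a)$. For large $N$ it is positive definite, and $A=\Omega^{-1/2}=D_c+O(N^{-1/2})$.

We claim that if a maximizer $\widehat a$ of $\rho_N$ on $\mathcal S_p$ lies in $\mathcal C$, then so does some maximizer on the ellipsoid $\{a^{\mathrm T}\Omega a=1\}$. The argument is that of revealed preference (Samuelson, 1938). Let $a'\notin\mathcal C$ be a maximizer on the ellipsoid. If $c<1$, then $\|a'\|<1$ and $\widehat a^{\mathrm T}\Omega\widehat a\le1$. If $c>1$, both inequalities are reversed. In either case, monotonicity gives
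$$\rho_N(a')\le\rho_N(a'/\|a'\|)\le\rho_N(\widehat a)\le\rho_N\big(\widehat a/(\widehat a^{\mathrm T}\Omega\widehat a)^{1/2}\big),$$
which proves the claim.

On this event, therefore, some solution for the data $X_iA$ has a first column $b$ with $Ab\in\mathcal C$. In particular, $b$ is within $O(N^{-1/2})$ of $\pm e_1$. The transformed data have covariance matrices $D_c\Lambda_iD_c+O(N^{-1/2})$, so their law is contiguous to the model at $\lambda^c$. Hence (2.1), with eigenvalues $\lambda^c$, applies to them. Furthermore,
$$\sqrt N(AS_iA)_{\ell1}=c\sqrt N(S_i)_{\ell1}+\sqrt N(A\Lambda_iA)_{\ell1}+o_p(1),$$
$$t(Ab)=c\,t(b)+\sqrt N(A_{\ell1})_{\ell\ge2}+o_p(1).$$
Thus $t(Ab)=U_c+v_N+o_p(1)$, with $v_N$ bounded and nonrandom. Efficiency at $\lambda$ gives $t(\widehat a)=U_1+o_p(1)$. By Lemma A.1,
$$\begin{aligned}
\limsup_NP(\text{some maximizer on }\mathcal S_p\text{ lies in }\mathcal C)
&\le\limsup_NP\big(\|U_1-t_0\|\le2r,\ \|U_c+v_N-t_0\|\le2r\big)\\
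&\le Cr^{2(p-1)},
\end{aligned}$$
where $C$ does not depend on $t_0$ or $r$.

A bounded subset of $\mathbb R^{p-1}$ is covered by $O(r^{-(p-1)})$ balls of radius $r$. Letting $r\to0$, we find that the probability that some maximizer has $t(\widehat a)$ in this subset tends to zero. But by (2.1), the maximizers within $1/2$ of $e_1$ have $t(\widehat a)=O_p(1)$. This contradicts $\lambda\in\mathcal E_1$.

*Proof of (b).* Let $\rho_N^0$ correspond to $\varsigma^0$. Put $W=\sqrt N\big(\partial_\ell\rho^0_N(e_1)\big)_{\ell\ge2}$, with $W=0$ if these derivatives do not all exist. Suppose that $\varsigma^0$ is regular and $\varsigma$ is efficient at $\lambda$. By symmetry we may assume that the first axis in **R2** is $e_1$.

By **R1**, **R2** and the mean value theorem, uniformly over unit vectors $a$ with $t(a)$ bounded,
$$N\{\rho_N(a)-\rho_N(e_1)\}=t(a)^{\mathrm T}W-\tfrac12t(a)^{\mathrm T}M\,t(a)+o_p(1),$$
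where $M$ is positive definite and $W=O_p(1)$. The difference $\varsigma-\varsigma^0$ is absorbed in the remainder. The maximizers of $\rho_N$ converge to $\pm e_1$, and by efficiency they satisfy $t(\widehat a)=U_1+o_p(1)$. It follows that
$$W=MU_1+o_p(1). \tag{A.1}$$

The set of generic $\lambda$ for which (A.1) holds with some invertible $M$ is the projection of a Borel set, so it is Lebesgue measurable. Replacing $X_i$ by $X_iD_c$ multiplies $W$ by $c$. If the set contained $\lambda$ and $\lambda^c$ with $c\ne1$, we would get $c^2MU_1=M'U_c+o_p(1)$ with $M'$ invertible. This contradicts Lemma A.1. $\square$

### A.2 Proof of Theorem 3.2

Let $\mathcal X_{n,q}(L)$ be the compact set of $n\times q$ matrices with singular values in $[1/L,L]$. For $X$ in this set and $a\in\mathcal S_q$, put $J(X,a)=(Xa,Xa^\perp)$. This is a point of the ellipsoid $X\mathcal S_q$ together with its tangent space. Let $\mathbb G$ be the Grassmannian of $(q-1)$-dimensional subspaces of $\mathbb R^n$. We write $|\cdot|$ for Lebesgue measure, $D^\delta$ for the closed $\delta$-neighbourhood of $D$, and $M-D=\{y-z:y\in M,\ z\in D\}$.

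The next lemma uses iterated Venetian blinds with small rotations, an idea taken from Falconer (1986); see also Chang, McDonald and Taylor (2023).

**Lemma A.2.** *Let $2\le q\le n$ and $L\ge1$. Let $\mathcal V$ be a neighbourhood of $(y_0,T_0)$ in $\mathbb R^n\times\mathbb G$, with projection $\mathcal W$ on $\mathbb R^n$. There is an open neighbourhood $\mathcal V'\subset\mathcal V$ of $(y_0,T_0)$ with the following property. For all $\eta,\varepsilon>0$, there are a Lipschitz function $\phi_0:\mathbb R^n\to[0,1]$ and a random vector $v$ such that $\phi=\phi_0(\cdot-v)$ vanishes outside $\mathcal W$ and:*

*(a) for every value of $v$, if $X\in\mathcal X_{n,q}(L)$ and $J(X,a)\in\mathcal V'$, then $\phi(Xa')=1$ for some $a'\in\mathcal S_q$ with $\|a'-a\|\le\eta$;*

*(b) for each $X\in\mathcal X_{n,q}(L)$, $\ P\{\phi(Xa)>0\text{ for some }a\in\mathcal S_q\text{ with }J(X,a)\notin\mathcal V\}\le\varepsilon$;*

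*(c) for each $q'<q$ and $X\in\mathcal X_{n,q'}(L)$, $\ P\{\phi(Xa)>0\text{ for some }a\in\mathcal S_{q'}\}\le\varepsilon$.*

*Proof.* Use orthogonal coordinates $(u,w)\in\mathbb R^{q-1}\times\mathbb R^{n-q+1}$ in which $T_0=\{w=0\}$. Put $T_B=\{(u,Bu)\}$ and $Y_A=\{(Aw,w)\}$. The *slope* of $T_B$ is the operator norm $\|B\|$. The other elements of $\mathbb G$ have infinite slope.

Choose $r\le1/2$ so that $\mathcal V$ contains all pairs with $\|y-y_0\|\le5r$ and slope less than $4nr$. Let $\mathcal V'$ consist of the pairs with $\|y-y_0\|<r$ and slope less than $r$. Let $v$ be uniform on the ball of radius $r$ about the origin. Call $T$ *bad* if its slope is at least $4nr$.

*A path of subspaces.* Let $A(s)$, $0\le s\le1$, be a path with Lipschitz constant $C_1$ and $A(0)=0$. Choose it so that its range is the set of matrices with at most one nonzero entry, of modulus at most $1/(4r)$. If $\|B\|\le2r$, then $\|A(s)B\|\le1/2$.

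On the other hand, every bad $T$ meets some $Y_{A(s)}$ nontrivially. If its slope is infinite, take $s=0$. Otherwise $T=T_B$ and some entry satisfies $|B_{ji}|\ge4r$. The matrix $A$ whose only nonzero entry is $A_{ij}=1/B_{ji}$ then has $\det(I-AB)=0$.

Let $\operatorname{jac}(T,A)$ be the absolute determinant of the matrix formed by an orthonormal basis of $T$ and the columns of $\binom{A}{I}$. It is Lipschitz for bounded $A$, and it vanishes when $T\cap Y_A\ne\{0\}$.

For an integer $K$ to be chosen later, put $A_j=A(j/K)$, $0\le j\le K$. Cover $\mathbb G$ by closed balls of radius $1/K$ whose doubles have overlap at most $C_2$. Assign each ball containing a bad $T$ to one $j$ with $|s-j/K|\le1/K$, where $\operatorname{jac}(T,A(s))=0$. Let $\mathcal B_j$ be the union of the balls assigned to $j$. These compact sets cover the bad subspaces, and there are continuous functions $\chi_j\ge1_{\mathcal B_j}$ such that
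$$\sum_j\chi_j\le C_2,\qquad \operatorname{jac}(T,A_j)\le C_3/K\quad\text{for }T\in\mathcal B_j. \tag{A.2}$$
None of the constants $C_0,C_1,\dots$ in this proof depends on $K$.

*Slats.* A *slat* with matrix $A$, center $z$ and half-side $h$ is the set $\{z+(Aw,w):\|w\|_\infty\le h\}$. Its mass is $(2h)^{n-q+1}$. We construct finite unions $D_0,\dots,D_K$ of slats, those of $D_j$ having matrix $A_j$ and a common half-side.

Let $\mathcal M$ be the family of all translates of the ellipsoids $X\mathcal S_q$, $X\in\mathcal X_{n,q}(L)$. By compactness, there is $C_0$ with the following property. If $M\in\mathcal M$ has tangent space $T_B$ at $y$ and $\|B\|\le1$, then
$$y+(u,Bu+g(u))\in M\quad\text{for }\|u\|\le1/C_0, \tag{A.3}$$
for some continuous $g$ with $\|g(u)\|\le C_0\|u\|^2$. Choose $\eta'\le\eta/L$ so that, on every $M\in\mathcal M$, all points within $\eta'$ of a point of slope at most $r$ have slope at most $2r$.

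Let $D_0$ consist of the slats with matrix $0$ and half-side $h$ centered at the points of $h\mathbb Z^n$ within $3r$ of $y_0$. Suppose that $M\in\mathcal M$ has slope at most $r$ at a point $y$ with $\|y-y_0\|\le2r$. By (A.3), $M$ meets $D_0$ within $\eta'/2$ of $y$, provided that $h$ is small. Fix such an $h$, and fix $\delta_0$, so that $D_0^{\delta_0}$ lies within $4r$ of $y_0$. Let $m_0$ be the total mass of $D_0$. It does not depend on $K$.

To obtain $D_{j+1}$, cut the slats of $D_j$ into slats of a very small half-side $h$. Replace each piece by the slat with the same center, matrix $A_{j+1}$ and half-side $(1+C_4/K)h$, where $C_4=6C_1\sqrt n$. The total mass never exceeds $m_*=m_0e^{C_4n}$.

Suppose that $M\in\mathcal M$ meets a piece at $y=z+(A_jw,w)$, with tangent space $T_B$ and $\|B\|\le2r$. The point (A.3) lies in $z+Y_{A_{j+1}}$ if
$$u=(I-A_{j+1}B)^{-1}\{(A_{j+1}-A_j)w+A_{j+1}g(u)\}.$$
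For small $h$, the right side maps the ball $\|u\|\le3C_1\sqrt n\,h/K$ into itself, so Brouwer's theorem gives a solution. It satisfies $\|Bu+g(u)\|\le2\|u\|\le C_4h/K$. Hence $M$ meets the new slat. For small $h$, uniformly in $M$, it does so within $\eta'/(2K)$ of $y$.

The displacements add up to at most $\eta'$, so the slope remains at most $2r$ at every stage. Applying this to $M=X\mathcal S_q-v$ proves (a) for
$$\phi_0(y)=\{1-\operatorname{dist}(y,D_K)/\delta_K\}_+ ,$$
whatever $\delta_K>0$ is.

*Small hitting probabilities.* We use the following fact. Let $Z$ be a compact set of pairs $(X,a)$, let $M_Z(X)=\{Xa:(X,a)\in Z\}$, and let $D$ be compact. If $c$ is continuous and $|M_Z(X)-D|\le c(X)$ for all $X$, then
$$|M_Z(X)-D^\delta|\le c(X)+o(1)\quad\text{as }\delta\to0,\text{ uniformly in }X. \tag{A.4}$$
Indeed, let $X_t\to X$ and $\delta_t\to0$. A point that lies in infinitely many of the uniformly bounded sets $M_Z(X_t)-D^{\delta_t}$ lies in $M_Z(X)-D$. The reverse Fatou lemma gives (A.4).

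Let $M_j(X)$ be the part of $X\mathcal S_q$ whose tangent space is in $\mathcal B_j$. For each slat of $D_j$, apply the area formula to the map $(y,w)\mapsto y-z-(A_jw,w)$. With (A.2), this gives
$$|M_j(X)-D_j|\le c_j(X):=\frac{C_3m_*}{K}\int_{X\mathcal S_q}\chi_j(T_y)\,d\mathrm{vol}(y),$$
where $T_y$ is the tangent space at $y$. The functions $c_j$ are continuous and $\sum_jc_j\le C_5/K$.

After constructing $D_j$, use (A.4) to take $\delta_j$ so small that $|M_j(X)-D_j^{\delta_j}|\le c_j(X)+K^{-2}$ for all $X$. Take the next $h$ and $\delta_{j+1}$ so small that $D_{j+1}^{\delta_{j+1}}\subset D_j^{\delta_j}$. Then $\phi$ is supported within $5r$ of $y_0$, and hence in $\mathcal W$.

The event in (b) requires a point with a bad tangent space, so it implies
$$v\in\bigcup_j\big(M_j(X)-D_j^{\delta_j}\big).$$
This set has measure at most $(C_5+2)/K$. Choosing $K$ large proves (b).

Finally, let $q'<q$. The set $X\mathcal S_{q'}-D_K$ has dimension at most $(q-2)+(n-q+1)=n-1$, so it is null. By (A.4), decreasing $\delta_K$ gives (c). $\square$

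**Lemma A.3.** *For a given design, almost all data have full rank and the following property. If $n_i=n_j$, $\gamma\in\Gamma_{n_i}$, $a,b\in\mathcal S_p$ and $\gamma X_ia=X_jb$, then $i=j$ and $a=\pm b$.*

*Proof.* If $i\ne j$ or $a\ne\pm b$, the equation imposes $n_i$ independent linear conditions on the data. The pairs $(a,b)$ form a manifold of dimension $2p-2<n_i$. Thus, for fixed $i,j,\gamma$, the exceptional data are the projection of a manifold of dimension smaller than that of the data space. $\square$

*Proof of Theorem 3.2.* We construct a random index, study it for fixed data, and then select one realization. The choices below can be made simultaneously for all designs, because each $n$ occurs in only finitely many of them.

*Step 1. Construction.* By Lemma A.3 and compactness, there are $L_{\mathbf d}\geq1$, $s_{\mathbf d}>0$ and a set $\mathcal K_{\mathbf d}$ with $\mu_{\mathbf d}(\mathcal K_{\mathbf d})\ge1-\varepsilon_{\mathbf d}/3$ on which the conclusion of Lemma A.3 holds, $X_i\in\mathcal X_{n_i,p}(L_{\mathbf d})$, and
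$$\|\gamma X_ia-X_jb\|>s_{\mathbf d}\quad\text{whenever }n_i=n_j\text{ and either }i\ne j\text{ or }|a^{\mathrm T}b|\le1/2. \tag{A.5}$$
Let $L_n$ be the largest $L_{\mathbf d}$ over the designs in which $n$ occurs. Choose $\alpha_n\in(0,H_n]$ so that, for every design, $\alpha=\sum_i\tau_{iN}\alpha_{n_i}$ satisfies
$$6\alpha<\varepsilon_{\mathbf d},\qquad 6\alpha<2\min_i\tau_{iN}H_{n_i}. \tag{A.6}$$

For each $n$ and $2\le q\le p_n$, the pairs $J(X,a)$ with $X\in\mathcal X_{n,q}(L_n)$ form a compact set. Cover it by finitely many neighbourhoods $\mathcal V_l'\subset\mathcal V_l$ given by Lemma A.2, with centers $(y_l,T_l)$. Take them so small that $\Phi_n$ oscillates by at most $\alpha_n$ on $\mathcal V_l$, and that $\operatorname{diam}\mathcal W_l\le s_{\mathbf d}$ for all designs in which $n$ occurs. Enumerate all these *cells* in one sequence $l=1,2,\dots$. Cell $l$ has a size $n(l)$ and a *level* $q(l)$.

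By compactness, each design has an $\eta_{\mathbf d}>0$ with the following property, for all $i$, $2\le q\le p$, $X\in\mathcal X_{n_i,q}(L_{n_i})$ and $a\in\mathcal S_q$. As $a'$ ranges over the unit vectors within $\eta_{\mathbf d}$ of $a$, the pairs $J(X,a')$ lie in a single $\mathcal V_l'$, and $|\varsigma^0_{n_i}(Xa')-\varsigma^0_{n_i}(Xa)|\le\alpha_{n_i}$.

For a cell of size $n$ and level $q$, let $\phi_l$ be given by Lemma A.2 with parameters $\eta_l$ and $\varepsilon_l$. Let $\xi_l$ be uniform on a ball of $\mathbb R^{n+1}$ so small that $|\xi_l^{\mathrm T}(1,y)|\le\alpha_n$ on $\mathcal W_l$. Take all these random elements independent, and put
$$g_l(y)=\{4qH_n+\Phi_n(y_l,T_l)+\xi_l^{\mathrm T}(1,y)\}\,\phi_l(y).$$
Each $g_l$ has a nonrandom Lipschitz bound $\mathrm{Lip}_l$. The $\varepsilon_l$ are specified in Step 5 and do not depend on the $\eta_l$. Choose the $\eta_l$ successively so that, for every design in which $n(l)$ occurs,
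$$k\eta_l\le\eta_{\mathbf d},\qquad k\eta_l\,L_{n(l')}\,\mathrm{Lip}_{l'}\le\alpha_{n(l')}\quad\text{for all }l'<l. \tag{A.7}$$
Finally, define
$$\psi_{n,q}(y)=\max_{l:\ n(l)=n,\ q(l)=q}\ \max_{\gamma\in\Gamma_n}g_l(\gamma y),\qquad \varsigma_n=\varsigma_n^0+\max_{2\le q\le p_n}\psi_{n,q},$$
with $\varsigma_n=\varsigma_n^0$ if $p_n=0$. Since $0\le\psi_{n,q}\le(4q+2)H_n$, this is an index satisfying (i).

Now fix a design and data in $\mathcal K_{\mathbf d}$. Say that $(i,a)$ *reaches* cell $l$ if $n(l)=n_i$ and $\gamma X_ia\in\mathcal W_l$ for some $\gamma$. By (A.5),
$$\text{if }(i,a)\text{ and }(j,b)\text{ reach the same cell, then }i=j\text{ and }|a^{\mathrm T}b|>1/2. \tag{A.8}$$

In Steps 2 to 4, $E\subset\mathbb R^p$ is a fixed subspace of dimension $q\ge2$, and $a$ ranges over its unit sphere. Lemma A.2 is applied to the restrictions of the $\gamma X_i$ to $E$ or to its subspaces. Put
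$$J_i(a)=(X_ia,X_i(E\cap a^\perp)),\qquad F_q(a)=\sum_i\tau_{iN}(\varsigma^0_{n_i}+\psi_{n_i,q})(X_ia),$$
$$h_q=4q\sum_i\tau_{iN}H_{n_i},\qquad \pi_q=\sum_i\operatorname{card}(\Gamma_{n_i})\sum_{l:\ n(l)=n_i,\ q(l)=q}\varepsilon_l .$$

*Step 2. All groups hit their blinds in a common direction.* We show that, for every realization,
$$\max F_q\ge h_q+\max G(\cdot,E)-4\alpha. \tag{A.9}$$
Let $a^0$ maximize $G(\cdot,E)$. For each $i$, choose a cell $l_i$ such that $J_i(a)\in\mathcal V'_{l_i}$ whenever $\|a-a^0\|\le\eta_{\mathbf d}$. These cells are distinct by (A.8). Number the groups so that $l_1<\dots<l_k$.

Lemma A.2(a) gives successively $a^1,\dots,a^k$ with $\|a^i-a^{i-1}\|\le\eta_{l_i}$ and $\phi_{l_i}(X_ia^i)=1$. By (A.7), all these points are within $\eta_{\mathbf d}$ of $a^0$, and passing from $a^i$ to $a^k$ changes $g_{l_i}(X_i\,\cdot)$ by at most $\alpha_{n_i}$. Hence
$$g_{l_i}(X_ia^k)\ge4qH_{n_i}+\Phi_{n_i}(J_i(a^0))-3\alpha_{n_i}.$$
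The term $\varsigma^0_{n_i}$ loses at most $\alpha_{n_i}$ between $a^0$ and $a^k$. This proves (A.9).

*Step 3. The maximizer on $E$.* By Lemma A.2(b), outside an event of probability at most $\pi_q$,
$$\psi_{n_i,q}(X_ia)\le4qH_{n_i}+\Phi_{n_i}(J_i(a))+2\alpha_{n_i}\quad\text{for all }i\text{ and }a. \tag{A.10}$$
Assume (A.10). By (A.9), every maximizer of $F_q$ maximizes $G(\cdot,E)$ to within $6\alpha<\varepsilon_{\mathbf d}$.

Define $\widetilde F_q$ as $F_q$, with $\max_{q'\le q}\psi_{n,q'}$ in place of $\psi_{n,q}$. The lower levels are bounded by $(4q-2)H_n$. If $\psi_{n_i,q}(X_ia)\le(4q-2)H_{n_i}$ for some $i$, then (A.6), (A.9), (A.10) and $\Phi\ge0$ give
$$F_q(a)\le\widetilde F_q(a)\le h_q+G(a,E)+2\alpha-2\tau_{iN}H_{n_i}<\max F_q .$$
At all other points $\widetilde F_q=F_q$. So the two functions have the same maximizers, and at these maximizers every $\psi_{n_i,q}(X_ia)$ is positive.

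Almost surely on (A.10), the maximizer is unique up to sign. This follows from a standard convexity argument. Given the $\phi_l$, the number $\max F_q$ is the maximum over $a$ and $(l_i,\gamma_i)_{i\le k}$ of
$$\sum_i\tau_{iN}\{\varsigma^0_{n_i}(X_ia)+g_{l_i}(\gamma_iX_ia)\},$$
which is affine in the finitely many $\xi_l$ involved. The maximum is therefore convex in these variables, and almost surely differentiable at their observed value. At such a value, all maximizing choices have the same gradient. By (A.8), only group 1 contributes to the gradient with respect to $\xi_{l_1}$, which is a positive multiple of $(1,\gamma_1X_1a)$. Any other maximizer $a'$ thus satisfies $\gamma_1'X_1a'=\gamma_1X_1a$ for some $\gamma_1'$. Lemma A.3 gives $a'=\pm a$.

*Step 4. Level $q$ does not affect later directions.* Cover $\mathcal S_p$ by $\nu_p$ closed sets of diameter at most $1/2$. For each such set $C$ that meets $E$, let $a_C$ be the lexicographically smallest maximizer of $F_q$ on $C\cap E$. It depends only on the random elements of the level-$q$ cells reached from points of $C$.

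If $b\perp a_C$ is a unit vector, then $|a^{\mathrm T}b|\le1/2$ for all $a\in C$. By (A.8), $b$ reaches none of those cells. The random elements of the remaining cells are independent of $a_C$, so Lemma A.2(c) applies to them conditionally on $a_C$. Hence, outside an event of probability at most $\nu_p\pi_q$,
$$\psi_{n_i,q}(X_ib)=0\quad\text{for all }i,\text{ all }C\text{ and all unit }b\in E\cap a_C^\perp .$$
A global maximizer that is unique up to sign is one of the $a_C$. So level $q$ vanishes on its orthogonal complement in $E$.

*Step 5. Conclusion.* Set $E_1=\mathbb R^p$. Let $b_m$ be the lexicographically smallest maximizer of $F_{p-m+1}$ on the unit sphere of $E_m$, and set $E_{m+1}=E_m\cap b_m^\perp$. The subspace $E_m$ depends only on levels higher than $q=p-m+1$. Steps 2 to 4 therefore apply to it, conditionally on those levels. By Lemma A.2(c), each level $q>p$ vanishes on all of $\mathcal S_p$ outside an event of probability at most $\pi_q$.

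The exceptional events have total probability at most $\pi_{\mathbf d}=(1+\nu_p)\sum_q\pi_q$. Outside them, $\rho_N=\widetilde F_{p-m+1}$ on the unit sphere of $E_m$. By induction, every solution has $\widehat E_m=E_m$ and $\widehat\beta_m=\pm b_m$, and so satisfies (3.1).

Enumerate the designs as $\mathbf d_1,\mathbf d_2,\dots$, and choose the $\varepsilon_l$ so that $\pi_{\mathbf d_t}\le2^{-t}\varepsilon_{\mathbf d_t}/6$. By Fubini's theorem and Markov's inequality, the following holds with probability at least $1/2$: for every $\mathbf d$, the set of data in $\mathcal K_{\mathbf d}$ for which (3.1) fails has $\mu_{\mathbf d}$-measure at most $\varepsilon_{\mathbf d}/3$. Any such realization proves the theorem with property (i).

For (ii), fix this realization. Call an orthogonal matrix a $\delta$-solution if each column attains its constrained maximum of $\rho_N$ to within $\delta$. As $\delta\to0$, limit points of $\delta$-solutions are solutions, and (3.1) is an open condition on $\widehat\beta$. Hence there is $\delta_{\mathbf d}>0$ such that, after discarding a further set of measure at most $\varepsilon_{\mathbf d}/3$, all $\delta_{\mathbf d}$-solutions satisfy (3.1).

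Approximate $\varsigma_n$ on the ball of radius $L_n$ by a polynomial, with error at most $\delta_{\mathbf d}/2$ for every design in which $n$ occurs. Average this polynomial over $\Gamma_n$. On $\mathcal K_{\mathbf d}$, the solutions for the polynomial index are $\delta_{\mathbf d}$-solutions for $\varsigma$. $\square$

### A.3 Proof of Theorem 3.3

For a unit vector $a\in E$, let the columns of $V$ be a basis of $E\cap a^\perp$. Put
$$R_i^2(a,E)=R^2\big(X_ia,X_i(E\cap a^\perp)\big)=\frac{a^{\mathrm T}S_iV(V^{\mathrm T}S_iV)^{-1}V^{\mathrm T}S_ia}{a^{\mathrm T}S_ia},\qquad Q=\sum_i\tau_{iN}R_i^2 .$$

**Lemma A.4.** *Let $\lambda$ be identifiable and $m<p$. Let $\widehat E$ be a random subspace whose projection matrix is within $O_p(N^{-1/2})$ of that of $\operatorname{span}(e_m,\dots,e_p)$. For $t=(t_\ell)_{\ell>m}$, let $a(t)$ be the unit vector of $\widehat E$ with $a_m>0$ and $\sqrt Na_\ell/a_m=t_\ell$ for $\ell>m$, which is well defined with probability tending to one.*

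*(i) If a unit vector $\widehat a\in\widehat E$ satisfies $Q(\widehat a,\widehat E)=O_p(1/N)$, its distance to $\{\pm e_m,\dots,\pm e_p\}$ is $O_p(N^{-1/2})$.*

*(ii) There is $Z_N=O_p(1)$ such that, uniformly for bounded $t$,*
$$NQ(a(t),\widehat E)=\sum_{\ell>m}I_{\ell m}(t_\ell-\Delta_{\ell m})^2+Z_N+o_p(1).$$

*Proof.* (i) Take $V$ orthonormal. The hypothesis gives $V^{\mathrm T}S_i\widehat a=O_p(N^{-1/2})$. Since $\Lambda_i$ preserves $\operatorname{span}(e_m,\dots,e_p)$,
$$VV^{\mathrm T}S_i\widehat a=\Lambda_i\widehat a-(\widehat a^{\mathrm T}\Lambda_i\widehat a)\widehat a+O_p(N^{-1/2}).$$
The leading term has squared norm $\sum_{j<\ell}(\lambda_{ij}-\lambda_{i\ell})^2\widehat a_j^2\widehat a_\ell^2$. By identifiability, $\widehat a_j\widehat a_\ell=O_p(N^{-1/2})$ for all $j\ne\ell$. The largest coordinate has modulus at least $p^{-1/2}$, so all the others are $O_p(N^{-1/2})$. Its subscript is at least $m$ with probability tending to one.

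(ii) Write $a=a(t)$, and choose the columns of $V$ as $v_\ell=e_\ell+O_p(N^{-1/2})$, $\ell>m$. Since $v_\ell\perp a$,
$$\begin{aligned}
v_\ell^{\mathrm T}S_ia&=v_\ell^{\mathrm T}(S_i-\Lambda_i)a+v_\ell^{\mathrm T}(\Lambda_i-\lambda_{im}I_p)a\\
&=(S_i)_{\ell m}-(\lambda_{im}-\lambda_{i\ell})t_\ell/\sqrt N+O_p(1/N).
\end{aligned}$$
Therefore
$$NQ(a,\widehat E)=\sum_{\ell>m}\sum_i\tau_i\frac{\{\sqrt N(S_i)_{\ell m}-(\lambda_{im}-\lambda_{i\ell})t_\ell\}^2}{\lambda_{im}\lambda_{i\ell}}+o_p(1),$$
and it remains to complete the squares. $\square$

*Proof of Theorem 3.3.* We apply Theorem 3.2 with $\mu_{\mathbf d}$ the standard normal law. Choose $\varepsilon_{\mathbf d}\le N^{-2}$ so small that every event of $\mu_{\mathbf d}$-probability at most $\varepsilon_{\mathbf d}$ has probability at most $1/N$ in all normal models (1.1) with eigenvalues in $[1/N,N]$. This is possible because, for a fixed design, their densities form a compact subset of $L^1(\mu_{\mathbf d})$.

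Our sample sizes form a design for all large $N$. Thus, in any fixed model, (3.1) holds with error at most $N^{-2}$, with probability tending to one. All the bounds below are uniform over the solutions.

(a) Let $\mathcal D$ contain all designs, and take $\varsigma^0=0$, $\Phi_n=1-R^2$ and property (ii). A symmetric polynomial is a polynomial in the sample moments. Here $G=1-Q$.

Assume inductively that $\widehat\beta_1,\dots,\widehat\beta_{m-1}$ are within $O_p(N^{-1/2})$ of distinct axes. By considering the finitely many possibilities separately, we may suppose that these axes are $e_1,\dots,e_{m-1}$. Then Lemma A.4 applies to $\widehat E_m$. Comparing $\widehat\beta_m$ with $a(0)$ in (3.1) gives $Q(\widehat\beta_m,\widehat E_m)=O_p(1/N)$.

By Lemma A.4(i), after a further renumbering and a change of sign, $\widehat\beta_m=a(\widehat t\,)$ with $\widehat t=O_p(1)$. Comparing it now with $a((\Delta_{\ell m})_{\ell>m})$ and using Lemma A.4(ii), we get
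$$\widehat t_\ell=\Delta_{\ell m}+o_p(1),\qquad \ell>m. \tag{A.11}$$

At the end of the induction, $\widehat\beta=I_p+\Theta/\sqrt N$ with $\Theta=O_p(1)$. By (A.11), $\Theta-\Delta$ is $o_p(1)$ below the diagonal. Orthogonality gives $\Theta+\Theta^{\mathrm T}=o_p(1)$. Since $\Delta$ is antisymmetric, (2.1) follows.

(b) Choose a positive nondecreasing sequence $\kappa_n\to\infty$ with $\kappa_{2n}/\kappa_n\to1$ and $5p\kappa_n^2\le\omega_n$. Let $\mathcal D$ contain the designs of dimension $p$, and take
$$\Phi_n=\kappa_n(\kappa_n/n-R^2)_+,\qquad H_n=\kappa_n^2/n .$$
Property (i) gives the required bound on $\varsigma_n-\varsigma_n^0$. Up to an additive constant, $G=\rho_N^0-\widetilde Q$, where
$$\widetilde Q=\sum_i\tau_{iN}\kappa_{n_i}\min(R_i^2,\kappa_{n_i}/n_i).$$
Note that $\widetilde Q\to0$ uniformly and that $\kappa_{n_i}/\kappa_N\to1$.

Let $\varsigma^0$ be regular at $\lambda$, with the axes numbered as in **R2**. Then $\lambda$ is identifiable, since otherwise $\rho$ would be invariant on $\mathcal S_p$ under the rotations of a coordinate plane. Assume inductively that Lemma A.4 applies to $\widehat E_m$. By (3.1), uniform convergence and **R2**, we have $\widehat\beta_m\xrightarrow{p}e_m$ after a choice of sign.

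Put $b=a(0)$. On the unit sphere of $\widehat E_m$, the gradient of $\rho$ at $b$ is $O_p(N^{-1/2})$. With probability tending to one, its Hessian is uniformly negative definite on a neighbourhood of $b$ of fixed radius. By **R1**, on this neighbourhood,
$$\rho^0_N(a)-\rho_N^0(b)\le O_p(N^{-1/2})\|a-b\|-c\|a-b\|^2\le O_p(1/N)$$
for some $c>0$. In the same way, $\rho_N^0(a(t))-\rho_N^0(b)=O_p(1/N)$ uniformly for bounded $t$.

It follows from (3.1) that
$$\widetilde Q(\widehat\beta_m,\widehat E_m)\le\widetilde Q(b,\widehat E_m)+O_p(1/N)=O_p(\kappa_N/N).$$
Thus $\min(R_i^2,\kappa_{n_i}/n_i)=O_p(1/N)$ at $\widehat\beta_m$, for every $i$. Since $\kappa_{n_i}\to\infty$, this forces $Q(\widehat\beta_m,\widehat E_m)=O_p(1/N)$. By Lemma A.4(i), $\widehat\beta_m=a(\widehat t\,)$ with $\widehat t=O_p(1)$.

For bounded $t$, the truncation in $\widetilde Q$ is inactive with probability tending to one. Hence, uniformly for bounded $t$,
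$$\frac N{\kappa_N}\big\{G(a(t),\widehat E_m)-G(b,\widehat E_m)\big\}=-N\big\{Q(a(t),\widehat E_m)-Q(b,\widehat E_m)\big\}+o_p(1).$$
Lemma A.4(ii) now gives (A.11), and the proof ends as in (a). $\square$
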